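# Approximating the minimum knapsack problem with a forcing graph below the factor 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takazawa and Mizuno [19] gave a 2-approximation algorithm for the minimum knapsack problem with a forcing graph (MKPFG). We show that any $\rho$-approximation algorithm for weighted vertex cover on the forcing graph, $1\le\rho<2$, yields a $4/(4-\rho)$-approximation algorithm for MKPFG. More generally, with a fixed number $k$ of knapsack constraints and $\rho=2-\delta$, we obtain the ratio $2-\delta/\min\{1+k\delta/2,\,2\}$. This gives a randomized $(2-\Omega(1/\sqrt{\log n}))$-approximation algorithm for all forcing graphs with $n$ vertices. If a proper $\chi$-coloring is given, the ratio is $2-2/(\chi+\min\{k,\chi\})$, and we prove that no smaller constant is possible under the Small Set Expansion Hypothesis and $P\ne NP$. For fixed $k$ and $f\ge2$, we also obtain a randomized $(f-\Omega(\log\log n/\log n))$-approximation algorithm for covering 0-1 integer programs in which all but $k$ constraints have at most $f$ non-zero coefficients.

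**keywords:** Approximation algorithms, Minimum knapsack problem, Forcing graph, Vertex cover, Covering integer program

## 1 Introduction

An $\alpha$-approximation algorithm for a minimization problem returns, in polynomial time, a feasible solution that costs at most $\alpha$ times the optimum. A randomized algorithm has to meet this bound with probability at least $1/2$. We study the problem

$$
k\text{-MKPFG}\ \left|\ \begin{array}{lll}
\min & \sum_{j\in V}c_jx_j\\
\text{s.t.} & \sum_{j\in V}a_{ij}x_j\ge b_i, & i=1,\dots,k,\\
& \sum_{j\in e}x_j\ge1, & \forall e\in E,\\
& x_j\in\{0,1\}, & \forall j\in V=\{1,\dots,n\},
\end{array}\right. \tag{1}
$$

where $G=(V,E)$ is the forcing graph, the data are nonnegative integers, and $x=(1,\dots,1)$ is feasible. The case $k=1$ is MKPFG.

Takazawa and Mizuno [19] obtained the ratio 2 for MKPFG by extending the primal-dual algorithm of Carnes and Shmoys [3]. For the covering integer program with 0-1 variables (CIP) they obtained the ratio $\Delta_2$, where $\Delta_i$ is the $i$-th largest number of non-zero coefficients in a constraint. The later ratio $\Delta_1-(\Delta_1-1)/m$ for CIP with $m\ge2$ constraints [20] does not help for MKPFG, where $\Delta_1$ can be $n$. Dey et al. [5] give a primal-dual algorithm for the set cover version, with ratio equal to the maximum frequency. We are not aware of a published improvement on the ratio 2 for arbitrary forcing graphs.

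Problem (1) contains the minimum weight vertex cover problem (VCP). Every constant ratio below 2 is hard for VCP under the unique games conjecture [13], and a recent preprint [17] establishes this as NP-hardness. Ratios below 2 are nevertheless known for VCP when they may depend on the size, the degree or a coloring of the graph [2, 9, 11, 12]. The question is how much of such a gain survives the knapsack constraints.

The closest earlier results concern partial vertex cover, whose version with edge profits contains MKPFG. Halperin and Srinivasan [10] obtained the ratio $2-\Theta(\ln\ln d/\ln d)$ for the unweighted version with maximum degree $d$. Könemann, Parekh and Segev [14] turn a Lagrangian multiplier preserving $r$-approximation into a $(4/3+\varepsilon)r$-approximation. This gives $4/3+\varepsilon$ for MKPFG on bipartite graphs, but nothing below 2 once $r\ge3/2$.

In this paper, we show that for fixed $k$ any $(2-\delta)$-approximation algorithm for VCP on $G$, with $0<\delta\le1$, gives the ratio

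$$
2-\frac{\delta}{\min\{1+k\delta/2,\ 2\}} \tag{2}
$$

for (1). At least half of the gain $\delta$ survives, and at most $k\delta^2/2$ of it is lost. The reduction is deterministic and uses the VCP algorithm only as a subroutine. On general graphs it gives the randomized ratio $2-\Omega(1/\sqrt{\log n})$. Our running time is polynomial for fixed $k$, but much larger than that of [19].

Three ingredients are borrowed. We use the ellipsoid method with an approximate subroutine as Carr and Vempala [4] do. We modify covers by the exchange argument behind the theorem of Nemhauser and Trotter [16]. We enumerate expensive items and round a basic solution as Frieze and Clarke [7] do. The new part is Lemmas 2.4–2.6, which repair the knapsack constraints by rescaling a random cover and changing its distribution.

Section 2 contains the algorithm, and Section 3 extends it to CIP. In Section 4 we show that, under the Small Set Expansion Hypothesis and $P\ne NP$, the ratio (2) is optimal for every $k$ and every $\delta=2/\chi$ with an integer $\chi\ge2$.

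## 2 The Algorithm and Its Analysis

To prepare for Section 3, we let the edges in (1) be any nonempty subsets of $V$ with at most $f$ elements, where $f\ge2$. Graphs are the case $f=2$. A *cover* is a subset of $V$ that meets every edge. We write $w(S)=\sum_{j\in S}w_j$, and OPT for the optimal value of (1).

We are given a rational $\delta\in(0,1]$ and a subroutine $\mathcal A$. For any rational weights $w\ge0$, it returns a cover $\mathcal A(w)$ whose weight is at most $\rho=f-\delta$ times the minimum. Put

$$
\eta=\frac\delta f,\qquad Z=\min\Big\{1+k\eta,\ \frac f{f-1}\Big\},\qquad R=f-\frac\delta Z. \tag{3}
$$

Our target ratio is $R$. Since $Z\ge1+\eta$, we have $R\ge4/(2+\delta)$ for $f=2$ and $R\ge2$ for $f\ge3$. Thus $R\ge4/3$ in all cases.

Let $T\subseteq V$ with $|T|=3k$ be a guess for the most expensive items of an optimal solution. Call $j\notin T$ *forbidden* if $c_j>\min_{l\in T}c_l$. For an integer $B$, we use the relaxations

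$$
\begin{aligned}
P(T)&=\Big\{x\in[0,1]^V \Bigm| \textstyle\sum_ja_{ij}x_j\ge b_i\ (\forall i),\ x_j=1\ (j\in T),\ x_j=0\ (j\text{ forbidden})\Big\},\\
Q(T,B)&=\{x\in P(T)\mid x(e)\ge1\ (\forall e\in E),\ c^Tx\le B\}.
\end{aligned}
$$

We need the following standard property of the ellipsoid method [8, Chapter 6]. Suppose that a routine either accepts a given rational point or returns an inequality that the point violates, of encoding length at most $\varphi$. Then, in time polynomial in $\varphi$ and the dimension, the method either queries an accepted point or stops with a list of returned inequalities that have no common solution.

**Lemma 2.1.** *There is a procedure, using polynomially many operations and calls to $\mathcal A$, that either fails or finds a point $x\in Q(T,B)$, a family $\mathcal C$ of covers and a probability distribution on $\mathcal C$ such that a random $C\in\mathcal C$ satisfies*

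$$
\Pr[j\in C]\le\rho x_j,\qquad\forall j\in V. \tag{4}
$$

*The procedure does not fail if $Q(T,B)$ contains a 0-1 point.*

*Proof.* Write $Q=Q(T,B)$, and fail if $Q$ is empty. Consider these inequalities in the variables $(w,\mu)$:

- (a) $w\ge0$;
- (b) $\mu\ge1+\rho\,w^Tx$ for every vertex $x$ of $Q$;
- (c) $\mu\le w(C)$ for every cover $C$.

Run the ellipsoid method. At each queried point, test (a) directly, then (b) by linear programming, and then (c) only for $C=\mathcal A(w)$. Fail if the point passes all three tests. If $Q$ contains the incidence vector of a set $S$, then $S$ is a cover, and (a) and (b) give $\mu>\rho\,w(S)\ge w(\mathcal A(w))$. So no point passes in this case.

Suppose that the procedure does not fail. Let $\mathcal C$ consist of $V$ and the covers returned by $\mathcal A$. Then (a), (b) and the inequalities (c) for $C\in\mathcal C$ have no common solution.

Requirement (4) with $x\in Q$ is a linear system of polynomial size in $x$ and the probabilities, so it remains to show that this system is feasible. If it is not, the convex hull of the incidence vectors of $\mathcal C$ is disjoint from the polyhedron $\rho Q-\mathbb R_+^V$. Strict separation gives $w\ge0$ with
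$$\min_{C\in\mathcal C}w(C)>\rho\max_{x\in Q}w^Tx.$$
Scale $w$ so that the difference is at least 1, and put $\mu=\min_{C\in\mathcal C}w(C)$. This is a common solution, a contradiction. □

For the output $x$ of Lemma 2.1, we use the symbols

$$
s_j=1-fx_j,\qquad u_j=1-x_j=\frac{f-1+s_j}{f},\qquad p_j=1-\rho x_j=\eta+(1-\eta)s_j .
$$

By (4), $\Pr[j\notin C]\ge p_j$. An item $j$ is *low* if $s_j\ge0$ and *high* otherwise. Its *level* is
$$\ell_j=\begin{cases}s_j/(f-1)&\text{if } j\text{ is low},\\ -s_j&\text{if } j\text{ is high}.\end{cases}$$
For a cover $C$ and a threshold $\tau\ge0$, define

$$
C^\tau=\{j\in C\mid \ell_j\le\tau\}\cup\{j\mid j\text{ is high and }\ell_j>\tau\}.
$$

Thus, above level $\tau$, the low items are dropped and the high items are taken.

**Lemma 2.2.** *$C^\tau$ is a cover, and $(C^{\tau'})^{\tau}=C^{\min\{\tau,\tau'\}}$.*

*Proof.* The identity follows from the definition. Let $e\in E$. If $e$ has no low item of level above $\tau$, then $C\cap e\subseteq C^\tau$. Otherwise some $j\in e$ has $s_j>(f-1)\tau$. Since $\sum_{l\in e}s_l=|e|-f\,x(e)\le0$ and $e$ has at most $f-1$ other items, one of them has $s_l<-\tau$. This item belongs to $C^\tau$. □

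Let $\mathcal D=\{C^\tau\mid C\in\mathcal C,\ \tau\ge0\}$. This family contains $\mathcal C$ and is closed under the operations $D\mapsto D^\tau$. To list it, it suffices to take $\tau\in\{0,\ell_1,\dots,\ell_n\}$. The algorithm is as follows.

**Algorithm 1**

**Step 0:** Record every feasible set with fewer than $3k$ items. Perform Steps 1 and 2 for each $T\subseteq V$ with $|T|=3k$, and then go to Step 3.

**Step 1:** Run the procedure of Lemma 2.1 with $B=c(V)$, and discard $T$ if it fails. Otherwise use bisection to find an integer $B\in[0,c(V)]$ such that the procedure succeeds for $B$, and either $B=0$ or it fails for $B-1$. Form $\mathcal D$ from its output for this $B$.

**Step 2:** For each $D\in\mathcal D$, consider the linear program
$$
\min\{c^Ty\mid y\in P(T),\ y_j=1\ (\forall j\in D)\}. \tag{5}
$$
If it is feasible, compute an optimal vertex $y$ and record the set $\{j\mid y_j>0\}$.

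**Step 3:** Output a cheapest recorded set.

**Lemma 2.3.** *A set recorded in Step 2 is feasible for (1) and costs at most $c^Ty+c(T)/3$.*

*Proof.* The set contains the cover $D$, and its incidence vector dominates $y$. Hence it is feasible. The feasible region of (5) is a face of the unit cube intersected with $k$ half-spaces, so the vertex $y$ has at most $k$ fractional coordinates. A fractional item is neither in $T$ nor forbidden, so it costs at most $c(T)/(3k)$. □

We must show that one of the programs (5) has a cheap solution. The random choices below occur only in this analysis. Call a pair $(D,y)$ *admissible* if $D\in\mathcal D$, $y\in[0,1]^V$, $y_j=1$ for all $j\in D$, and
$$\sum_ja_{ij}y_j\ge\sum_ja_{ij}x_j,\qquad i=1,\dots,k.$$

The next lemma produces admissible pairs. When a cover omits too much knapsack weight, we omit its missing items only fractionally, and we compensate by choosing that cover more often.

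**Lemma 2.4.** *Let $D$ be a random member of $\mathcal D$ and put $q_j=\Pr[j\notin D]$. Let $\tau,\kappa\ge0$ and $M=\{j\mid\ell_j\le\tau\}$. Suppose that numbers $h_j$ satisfy*

$$
h_j\le q_j\quad\text{and}\quad h_j\le(q_j+\kappa)u_j,\qquad\forall j\in M. \tag{6}
$$

*Then there is a random admissible pair whose vector $y$ satisfies*

- *$y_j=x_j$ for low $j\notin M$,*
- *$y_j=1$ for high $j\notin M$,*
- *$\mathbb E[1-y_j]\ge h_j/(1+k\kappa)$ for $j\in M$.*

*Proof.* Replacing $h_j$ by $\max\{h_j,0\}$ preserves (6), so assume $h_j\ge0$. We consider only values of $D$ with positive probability, so that $q_j>0$ for $j\notin D$. For $j\in M$, put $g_j(D)=h_j/q_j$ if $j\notin D$ and $g_j(D)=0$ if $j\in D$. Then $0\le g_j(D)\le1$ and $\mathbb E[g_j(D)]=h_j$. Define

$$
\sigma_i=\sum_{j\in M}a_{ij}u_j,\qquad
r(D)=1+\sum_{i:\,\sigma_i>0}\frac{\kappa}{\sigma_i}\sum_{j\in M\setminus D}\frac{a_{ij}u_j}{q_j}.
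$$

We have $r(D)\ge1$ and $\mathbb E[r(D)]\le1+k\kappa$. By the second inequality of (6),

$$
\sum_{j\in M}a_{ij}g_j(D)\le\sum_{j\in M\setminus D}a_{ij}u_j+\kappa\sum_{j\in M\setminus D}\frac{a_{ij}u_j}{q_j}\le\sigma_i\,r(D). \tag{7}
$$

This also holds if $\sigma_i=0$, since then every product $a_{ij}u_j$ with $j\in M$ vanishes.

Put $y_j=1-g_j(D)/r(D)$ for $j\in M$, and define $y$ outside $M$ as in the statement. Then $y=1$ on $D^\tau$. By (7), $\sum_{j\in M}a_{ij}y_j\ge\sum_{j\in M}a_{ij}x_j$, and $y\ge x$ holds outside $M$. Hence $(D^\tau,y)$ is admissible.

Finally, choose each value $D$ with the new probability $\Pr[D]\,r(D)/\mathbb E[r(D)]$. Under this distribution, the mean of $1-y_j$ for $j\in M$ is $\mathbb E[g_j(D)]/\mathbb E[r(D)]\ge h_j/(1+k\kappa)$. □

We now construct the random cover to which Lemma 2.4 will be applied when $k$ is small.

**Lemma 2.5.** *There is a random $D\in\mathcal D$ such that the inequalities (6) hold with $\kappa=\eta$ and $h_j=\eta+s_j$ for every item $j$ with $\ell_j\le\eta$.*

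*Proof.* The function

$$
F(\ell)=\frac{\eta\ell}{\eta-(1-\eta)\ell}
$$

increases continuously from 0 to 1 on $[0,\eta]$. Choose $\tau'\in[0,\eta]$ with $\Pr[\tau'<\ell]=F(\ell)$, independently of the random cover $C$ of Lemma 2.1, and let $D=C^{\tau'}$. Fix an item with $\ell_j\le\eta$ and omit the index $j$.

Suppose that the item is high. Then $h=\eta-\ell$ and $p=\eta-(1-\eta)\ell$, so
$$q\ge(1-F(\ell))\,p=\eta-\ell=h.$$
Since $u=(f-1-\ell)/f$ and $\eta\le1/2$, we also have

$$
(q+\eta)u-h\ge\frac{(2\eta-\ell)(f-1-\ell)}f-(\eta-\ell)=\frac{(f-2)\eta+(1-2\eta)\ell+\ell^2}{f}\ge0 .
$$

Suppose that the item is low, so that $s=(f-1)\ell$. From $f\eta\le1$ we get $\eta(1-s)\ge\eta-(1-\eta)\ell$, and hence $F(\ell)(1-s)\ge\ell$. Using $1-p=(1-\eta)(1-s)$, we obtain

$$
q\ge p+F(\ell)(1-p)\ge\eta+(1-\eta)(s+\ell)=\eta+(1-\eta)f\ell. \tag{8}
$$

As $(1-\eta)f\ge f-1$, this gives $q\ge\eta+s=h$. By (8) and $fu\ge f-1$,

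$$
(q+\eta)u-h\ge2\eta\,\frac{f-1+s}f+(1-\eta)s-(\eta+s)=\frac{\eta(f-2)(1-s)}f\ge0 .
$$

□

**Lemma 2.6.** *There is a random admissible pair $(D,y)$, with finitely many values, such that $\mathbb E[y_j]\le Rx_j$ for all $j\in V$.*

*Proof.* We choose $\tau$ at random and then apply Lemma 2.4. Its construction depends on $\tau$ only through $M$, so there are finitely many outcomes. Fix an item, omit its index, and write $z=\mathbb E[1-y]$. We have to prove that $z\ge1-Rx$.

*Case 1: $k(f-1)\eta<1$.* Here $Z=1+k\eta$, and

$$
Z(1-Rx)=Zs+\eta(1-s)=\eta+s+(k-1)\eta s. \tag{9}
$$

Take the random cover and the numbers $h_j$ of Lemma 2.5, with $\kappa=\eta$. Since $(k-1)\eta<1$, we can choose $\tau\in[0,\eta]$ with $\Pr[\tau<\ell]=(k-1)\ell$ for $0\le\ell\le\eta$, placing the remaining probability at $\eta$.

An item with $\ell>\eta$ is never in $M$. If it is low, then $y=x\le Rx$. If it is high, then $s<-\eta$, so (9) is negative and $z\ge1-Rx$ holds trivially.

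Now let $\ell\le\eta$, and let $\phi=(k-1)\ell$ be the probability that the item is outside $M$. If the item is high, then

$$
Zz\ge(1-\phi)(\eta-\ell)\ge\eta-\ell-\phi\eta,
$$

and the last expression equals (9). If the item is low, then

$$
Zz\ge\phi Zu+(1-\phi)(\eta+s)=\eta+s+\phi\,(Zu-\eta-s),
$$

whereas (9) equals $\eta+s+\phi(f-1)\eta$. For $k=1$ we have $\phi=0$, and the claim follows. For $k\ge2$ it suffices to prove $Zu-s-f\eta\ge0$. In this case $Z\ge1+2\eta$ and $2(f-1)\eta<1$. Using $fu=(f-1)(1+\ell)$, we get

$$
f(Zu-s-f\eta)\ge(f-1)(1+2\eta)(1+\ell)-f(f-1)\ell-f^2\eta .
$$

The right-hand side is nonincreasing in $\ell$, because $1+2\eta\le f$. At $\ell=\eta$ it equals $(1-2(f-1)\eta)(f-1-\eta)$, which is nonnegative.

*Case 2: $k(f-1)\eta\ge1$.* Here $Z=f/(f-1)$ and $R=1+\rho(f-1)/f$, so
$$1-Rx=u-\rho x(f-1)/f.$$
Apply Lemma 2.4 to the random cover $C$ of Lemma 2.1, with $\kappa=0$ and $h_j=p_ju_j$. Condition (6) holds since $p_j\le q_j$ and $0\le u_j\le1$. Choose $\tau\ge0$ with $\Pr[\tau\ge\ell]=1/(1+\ell)$ for all $\ell\ge0$.

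A low item has $u/(1+\ell)=(f-1)/f$, so

$$
z\ge\frac{\ell}{1+\ell}\,u+\frac{pu}{1+\ell}=u-\frac{\rho xu}{1+\ell}=1-Rx .
$$

A high item has $1+\ell=fx$, so $z\ge pu/(fx)$. Therefore

$$
fx\,\bigl(z-(1-Rx)\bigr)\ge(1-\rho x)u-fxu+\rho(f-1)x^2=(fx-1)\bigl((\rho+1)x-1\bigr).
$$

Both factors are positive, because $fx>1$ and $\rho+1\ge f$. □

**Lemma 2.7.** *Algorithm 1 records a set of cost at most $R\cdot\mathrm{OPT}$.*

*Proof.* Let $S^*$ be an optimal solution. If $|S^*|<3k$, it is recorded in Step 0. Otherwise let $T$ consist of $3k$ most expensive items of $S^*$. The incidence vector of $S^*$ lies in $Q(T,B)$ for every $B\ge\mathrm{OPT}$. By Lemma 2.1, Step 1 ends with $B\le\mathrm{OPT}$, and so $c^Tx\le\mathrm{OPT}$.

Take the random pair $(D,y)$ of Lemma 2.6, and reset $y_j=1$ for $j\in T$. A forbidden item has $\mathbb E[y_j]\le Rx_j=0$, so $y_j=0$ in every outcome of positive probability. Thus $y$ is feasible for the program (5) of $D$, and

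$$
\mathbb E[c^Ty]\le c(T)+R\sum_{j\notin T}c_jx_j\le c(T)+R\,(\mathrm{OPT}-c(T)).
$$

Hence some program (5) has an optimal value within this bound. By Lemma 2.3, the set recorded for it costs at most $R\cdot\mathrm{OPT}-(R-4/3)\,c(T)$. This is at most $R\cdot\mathrm{OPT}$, since $R\ge4/3$. □

**Lemma 2.8.** *Algorithm 1 uses $n^{3k}\operatorname{poly}(L)$ operations and calls to $\mathcal A$, where $L$ is the encoding length of (1) and $\delta$.*

*Proof.* There are $O(n^{3k})$ sets to enumerate. For each $T$, Step 1 runs the procedure of Lemma 2.1 $O(L)$ times, and Step 2 solves at most $(n+1)|\mathcal C|$ linear programs of polynomial size. □

Lemmas 2.3, 2.7 and 2.8 together give our main result.

**Theorem 2.1.** *Fix $k\ge1$. Let all edges have size at most $f$, where $f\ge2$, and let $\mathcal A$ be an $(f-\delta)$-approximation algorithm for the minimum weight cover of $(V,E)$, where $0<\delta\le1$. Then Algorithm 1 is an approximation algorithm for (1) with ratio*

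$$
f-\frac{\delta}{\min\{1+k\delta/f,\ f/(f-1)\}} .
$$

*For graphs this is (2). In particular, a $\rho$-approximation algorithm for VCP on $G$, with $1\le\rho<2$, gives a $4/(4-\rho)$-approximation algorithm for MKPFG on $G$.*

If $\mathcal A$ is randomized, we replace each call by the best of $O(k\log L)$ independent calls. By Lemma 2.8 and the union bound, Theorem 2.1 then holds with a randomized algorithm.

Some known algorithms are stated for unweighted instances. The following routine reduction lets us use them.

**Lemma 2.9.** *Fix $f$. Suppose that a minimum cardinality cover of an $f$-uniform hypergraph with at most $N$ vertices can be approximated within $\rho(N)<f$. Then, for $n\ge f^2$ vertices and edges of size at most $f$, a minimum weight cover can be approximated within $(1+f/n)\rho(N)$ for some $N=O(n^3)$.*

*Proof.* Let $w^*$ be the minimum weight. LP rounding gives a cover of weight $\beta\in[w^*,fw^*]$, and we may assume $\beta>0$. Cap all weights at $(f+1)\beta$, and pad the short edges using $f-1$ new vertices of this weight. The minimum weight remains $w^*$.

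Replace each vertex $j$ by $\lceil n^2w_j/\beta\rceil$ copies, and each edge by all sets consisting of one copy of each of its vertices. The new hypergraph has $O(n^3)$ vertices and a cover of size at most $n^2w^*/\beta+n$. Compute an approximate cover of it. The vertices all of whose copies are chosen form a cover of the padded hypergraph, of weight at most
$$\rho(N)(w^*+\beta/n)\le\rho(N)(1+f/n)\,w^*.$$
This is less than $(f+1)\beta$, so no capped or new vertex is used. □

**Corollary 2.1.** *For every fixed $k$, the problem $k$-MKPFG has approximation algorithms with the following ratios.*

- *(a) On all graphs, $2-\Omega(1/\sqrt{\log n})$ by a randomized algorithm, and $2-\Omega(\log\log n/\log n)$ by a deterministic one. The hidden constants do not depend on $k$.*
- *(b) On graphs of maximum degree $d$, $2-(2-o(1))\ln\ln d/\ln d$ as $d\to\infty$, by a randomized algorithm.*
- *(c) On graphs given with a proper $\chi$-coloring, $\chi\ge2$, the ratio $2-2/(\chi+\min\{k,\chi\})$.*
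- *(d) On perfect graphs, $4/3$ for $k=1$ and $3/2$ for $k\ge2$.*

*Proof.* We substitute known ratios for VCP into (2), which is at most $2-\delta/2$.

For (a), use the ratio $2-\Theta(1/\sqrt{\log n})$ of Karakostas [12] with Lemma 2.9, or the weighted ratio $2-\log\log n/(2\log n)$ of Bar-Yehuda and Even [2]. Instances with $n$ below a constant are solved by enumeration. For (b), use Halperin's weighted ratio $2-(2-o(1))\ln\ln d/\ln d$ [9] and the fact that $1+k\delta/2\to1$. For (c), use Hochbaum's weighted ratio $2-2/\chi$ [11]. For (d), VCP is solvable exactly in polynomial time [8], so $\delta=1$. □

The coefficient 2 of $\ln\ln d/\ln d$ in (b) is optimal even for VCP, assuming the unique games conjecture and $NP\not\subseteq BPP$ [1].

## 3 Extension to Covering Integer Programs with 0-1 Variables

We now turn to the problem

$$
\text{CIP}\ \left|\ \begin{array}{lll}
\min & \sum_{j\in V}c_jx_j\\
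\text{s.t.} & \sum_{j\in V}a_{ij}x_j\ge b_i, & i=1,\dots,m,\\
& x_j\in\{0,1\}, & \forall j\in V,
\end{array}\right. \tag{10}
$$

with nonnegative integer data and a feasible solution. Let $V_i=\{j\mid a_{ij}>0\}$ and $\Delta_i=|V_i|$. Order the constraints so that $\Delta_1\ge\dots\ge\Delta_m$. Fix $k\ge1$ and $f\ge2$, and suppose that $k<m$ and $\Delta_{k+1}\le f$. We call the constraints $k+1,\dots,m$ *sparse*, and we represent them by the edges

$$
E=\bigcup_{i>k}\Big\{e\subseteq V_i\Bigm|\sum_{j\in V_i\setminus e}a_{ij}<b_i\Big\}. \tag{11}
$$

There are at most $2^fm$ edges. Each has at most $f$ elements, and none is empty because (10) is feasible.

**Lemma 3.1.** *A set $S\subseteq V$ satisfies all sparse constraints if and only if it is a cover of $(V,E)$.*

*Proof.* If $S$ misses an edge $e$ arising from constraint $i$, then $\sum_{j\in S}a_{ij}\le\sum_{j\in V_i\setminus e}a_{ij}<b_i$. Conversely, if $S$ violates a sparse constraint $i$, then $V_i\setminus S$ is an edge that $S$ misses. □

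So (10) is an instance of (1) with the edges (11), and Theorem 2.1 gives the following result.

**Theorem 3.1.** *Fix $k\ge1$ and $f\ge2$, and let $\Delta_{k+1}\le f$. Suppose that the program formed by the sparse constraints alone has an $(f-\delta)$-approximation algorithm for arbitrary nonnegative costs, where $0<\delta\le1$. Then CIP (10) has an approximation algorithm with the ratio $R$ of (3). In particular,*
$$R\le f-\delta+\frac{\min\{\delta,\ k\delta^2\}}{f}.$$

The last bound follows from $R-(f-\delta)=\delta(1-1/Z)$ and $1-1/Z\le\min\{1/f,\ k\delta/f\}$.

**Corollary 3.1.** *For fixed $k\ge1$ and $f\ge2$, CIP with $\Delta_{k+1}\le f$ has a randomized $(f-\Omega(\log\log n/\log n))$-approximation algorithm. For $f=2$, the ratio is $2-\Omega(1/\sqrt{\log n})$.*

*Proof.* For fixed $f$, Halperin [9] approximates the minimum cardinality cover of an $f$-uniform hypergraph on $N$ vertices within $f-\Omega(\log\log N/\log N)$. Apply Lemma 2.9, Lemma 3.1 and Theorem 3.1. For $f=2$, use [12] instead. □

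With $k=1$, Corollary 3.1 improves the ratio $\Delta_2$ of [19] whenever $\Delta_2\ge2$ is bounded. We do not improve it for unbounded $\Delta_2$, where (11) may be too large to list.

## 4 A Matching Lower Bound

In this section, we show that Corollary 2.1(c) is tight under the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [18]. We use SSEH only through the following result of Manurangsi, which we state for the bipartite complement. Doron-Arad and Shachnai [6] applied the same result, with a different product construction, to the maximum knapsack problem with a bipartite conflict graph. The *density* of a subset is its size divided by that of the ground set.

**Lemma 4.1** ([15, Lemma 9]). *Assume SSEH and let $\theta>0$. For a bipartite graph with sides $X$ and $Y$ of equal size, it is NP-hard to distinguish between the following cases.*

- *Yes: There are $A\subseteq X$ and $A'\subseteq Y$, each of density at least $1/2-\theta$, with no edge between them.*
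- *No: Any two subsets of $X$ and $Y$, each of density at least $\theta$, are joined by an edge.*

To handle more than two colors, we need a symmetric form of this statement.

**Lemma 4.2.** *Assume SSEH and let $0<\gamma<1/2$. For a symmetric relation $\sim$ on a finite set $W$ of even size, it is NP-hard to distinguish between the following cases.*

- *Yes: Some $J\subseteq W$ of density in $[1/2-\gamma,\,1/2]$ contains no elements $\omega\sim\omega'$, equal or distinct.*
- *No: Any two subsets $K,K'\subseteq W$ of density at least $\gamma$ contain elements $\omega\in K$ and $\omega'\in K'$ with $\omega\sim\omega'$.*

*Proof.* Choose an integer $t$ with $2^{-t}\le\gamma$, and take an instance of Lemma 4.1 with $\theta=\gamma/(4t)$. Duplicating every vertex preserves both cases, so we may assume that $|X|=|Y|$ is even. Put $W=X^t\times Y^t$. Let $(v,w)\sim(v',w')$ if $v_iw'_i$ and $v'_iw_i$ are edges for all $i=1,\dots,t$.

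In the Yes case, shrink $A$ and $A'$ if necessary so that their densities are at most $1/2$. Define

$$
\nu(v)=\sum_{i:\,v_i\in A}2^{i-1},\qquad\nu'(w)=\sum_{i:\,w_i\notin A'}2^{i-1},\qquad J=\{(v,w)\mid\nu(v)>\nu'(w)\}.
$$

If all $v_iw_i$ are edges, then $v_i\in A$ implies $w_i\notin A'$, so $\nu(v)\le\nu'(w)$. Two related members of $J$ would therefore give the contradiction
$$\nu(v)>\nu'(w)\ge\nu(v')>\nu'(w')\ge\nu(v).$$
For a uniform element of $W$, the $2t$ binary digits of $\nu(v)$ and $\nu'(w)$ are independent, and each is within total variation distance $\theta$ of a fair bit. Hence $J$ has density at least $(1-2^{-t})/2-2t\theta\ge1/2-\gamma$. If its density exceeds $1/2$, shrink it to density $1/2$.

For the No case, consider $q$ bipartite graphs that have the No property of Lemma 4.1. We claim that any subset $K$ of the product of their left sides and any subset $K'$ of the product of their right sides, each of density at least $q\theta$, contain a pair that is adjacent in every coordinate.

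The claim is clear for $q=1$. For $q>1$, the first coordinates whose section in $K$ has density at least $(q-1)\theta$ form a set of density at least $\theta$. The same holds for $K'$. Choose an edge between these two sets, and apply induction to the corresponding sections.

After the two halves of its second argument are exchanged, $\sim$ is such a product relation with $q=2t$. Since $2t\theta\le\gamma$, the No case follows. □

**Theorem 4.1.** *Assume SSEH, and fix $k\ge1$, $\chi\ge2$ and $\varepsilon>0$. On graphs given with a proper $\chi$-coloring, it is NP-hard to approximate $k$-MKPFG within*

$$
2-\frac2{\chi+\min\{k,\chi\}}-\varepsilon .
$$

*Proof.* Take an instance of Lemma 4.2, and put $N=|W|$ and $g=\min\{k,\chi\}$. The vertex set is $W\times\{1,\dots,\chi\}$, colored by the second coordinate. Join $(\omega,i)$ and $(\omega',i')$ if $i\ne i'$ and $\omega\sim\omega'$. Vertices of the first $g$ colors cost 2, and all others cost 1, so the total cost is $(\chi+g)N$. For each $i\le g$, a knapsack constraint requires at least $N/2$ vertices of color $i$. If $k>g$, we repeat one of these constraints.

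In the Yes case, $(W\setminus J)\times\{1,\dots,\chi\}$ is feasible. Hence
$$\mathrm{OPT}\le(1/2+\gamma)(\chi+g)N.$$

In the No case, the vertices omitted by a feasible solution are independent, so at most one color has $\gamma N$ or more omitted vertices. The omitted vertices of that color cost at most $N$: there are at most $N/2$ of cost 2, or at most $N$ of cost 1. The omitted vertices of each other color cost at most $2\gamma N$. Hence
$$\mathrm{OPT}\ge(\chi+g-1-2\gamma\chi)N.$$

As $\gamma\to0$, the quotient of the two bounds tends to $2-2/(\chi+g)$. □

Since VCP has the ratio $2-2/\chi$ on these graphs [11], the ratio (2) cannot be lowered by any constant at $\delta=2/\chi$, unless SSEH fails or $P=NP$.

## 5 Conclusion

We gave a reduction from the minimum knapsack problem with a forcing graph to weighted vertex cover. It turns a ratio $\rho<2$ into $4/(4-\rho)$, and into (2) for any fixed number of knapsack constraints. This lowers the ratio 2 of Takazawa and Mizuno [19] to a randomized ratio $2-\Omega(1/\sqrt{\log n})$, and any better ratio for weighted vertex cover will carry over. Under SSEH and $P\ne NP$, the reduction gives the exact approximation threshold on graphs with a given $\chi$-coloring. For covering 0-1 integer programs with fixed $k$ and bounded $\Delta_{k+1}\ge2$, it gives a randomized ratio below $\Delta_{k+1}$. We do not know whether the ratio in Theorem 2.1 is optimal for $f\ge3$.
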